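# A Short Proof of Asymptotic Normality for Causal Mediation Analysis on Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu and Xiao (2026) show that an augmented inverse probability weighted estimator of the own controlled direct effect is asymptotically normal in a single large network. Their argument verifies $\psi$-dependence and then appeals to the central limit theorem of Kojevnikov, Marmer and Song (2021). We give a short proof that uses neither and cites no central limit theorem. Each score is replaced by its conditional expectation given nearby errors, which makes distant scores exactly independent. One Taylor identity and one count of triples then determine the limiting characteristic function. No fourth moment appears, so the theorem holds with $p>3$ moments in place of $p>4$, and without the second of its two network density conditions.

## 1 Introduction

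Mediation analysis asks how much of a treatment effect passes through an intermediate variable. In a network, an outcome may respond to the treatments and mediators of everyone, so inference must rest on one dependent sample. Wu and Xiao (2026), henceforth WX, study this problem under the approximate neighborhood interference assumption of Leung (2022). Their main result, Theorem 3, is the asymptotic normality of an augmented inverse probability weighted (AIPW) estimator whose nuisance functions are fitted by graph neural networks.

Existing limit theory for such data takes three main routes. The first is $\psi$-dependence, used by Leung (2022), Leung and Loupos (2022) and WX. Here the difficulty is contained in Theorem 3.2 of Kojevnikov, Marmer and Song (2021), henceforth KMS. That theorem is proved by Stein's method. It needs covariance inequalities that pass from bounded Lipschitz functions to unbounded products, and it estimates sums over both triples and quadruples of individuals. The second route is martingale approximation, for which Jiang et al. (2025) restrict first- and second-order functional dependence measures. The third is local approximation. Sasaki and Zheng (2026) combine it with blocking, under exponential decay and polynomial neighborhood growth. Yuan, Li and Li (2026, Appendix B.1) use it under first- and second-order growth conditions. The results along the last two routes have hypotheses different from those of WX, and the first route is the only proof of their theorem known to us.

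The present paper starts from the observation that $\psi$-dependence discards useful information, because the scores are functions of independent errors. After localization, a score is independent of all scores beyond some radius. Its product with the sum of the scores within that radius is independent of all scores beyond twice the radius. The second fact lets us handle these products one at a time. We never need the variance of their sum, which is the fourth-order part of the usual argument.

The individual devices are classical. Localization by conditional expectation goes back at least to Ibragimov (1962). It underlies near-epoch dependence (Jenish and Prucha, 2012) and is used on networks by Sasaki and Zheng (2026). Two nested neighborhoods are standard in Stein's method for local dependence (Barbour, Karoński and Ruciński, 1989; Chen and Shao, 2004). The differential equation for the characteristic function is Tikhomirov's (1980) form of the method of Stein (1972), and the way we count triples comes from KMS. Berry–Esseen bounds under near-epoch dependence are also the subject of the recent preprint arXiv:2612.37251, whose hypotheses we have not compared with ours.

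Our contribution is to show that these devices reach the full theorem of WX, with two gains. First, one elementary lemma replaces both the verification of $\psi$-dependence and the limit theory of KMS. Second, the theorem is obtained under weaker hypotheses.

Section 2 sets out the model, and Section 3 the estimator. Section 4 states the limit theorems, and Section 5 concludes. All proofs are in the appendix, the main one in Section A.2.

## 2 Problem Setup

### 2.1 Notation and the Model

The setting is that of WX. Individuals $1,\dots,n$ have covariates $\boldsymbol X$ and are linked by an undirected network $\boldsymbol A$ with path distance $\ell$. For real $r$, put
$$
\mathcal N(i,r)=\{j:\ell(i,j)\le r\},\qquad \mathcal N^B(i,r)=\{j:\ell(i,j)=r\}.
$$
Individual $i$ carries unobserved errors $\xi_i=(\varepsilon_i,\omega_i,\nu_i)$. The binary treatment, the binary potential mediator and the real potential outcome are
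$$
D_i=h_n(i,\boldsymbol X,\boldsymbol A,\nu_i),\qquad M_i(d)=g_n(i,d,\boldsymbol X,\boldsymbol A,\omega_i),\qquad Y_i(\boldsymbol d,\boldsymbol m)=f_n(i,\boldsymbol d,\boldsymbol m,\boldsymbol X,\boldsymbol A,\boldsymbol\varepsilon).
$$
Bold letters collect all individuals, and the subscript $-i$ omits individual $i$.

Unless stated otherwise, probabilities, expectations, norms $\|\cdot\|_q$ and independence statements are conditional on $(\boldsymbol X,\boldsymbol A)$. Conditions on such quantities are required almost surely.

**Assumption 1 (Consistency).** $M_i=M_i(D_i)$ and $Y_i=Y_i(\boldsymbol D,\boldsymbol M)$.

### 2.2 The Causal Estimand and Its Identification

Let $T_i=t_n(i,\boldsymbol D_{-i},\boldsymbol A)$ and $S_i=s_n(i,\boldsymbol M_{-i},\boldsymbol A)$ be known summaries of the other individuals' treatments and mediators. Let $\mathcal J_n$ be a subpopulation of size $j_n$, fixed given $(\boldsymbol X,\boldsymbol A)$. We fix levels $(t,m,s)$ and drop them from the notation. Define
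$$
Y_i^C(d)=\sum_{\boldsymbol d_{-i},\,\boldsymbol m_{-i}}\mathrm E\,Y_i(d,\boldsymbol d_{-i},m,\boldsymbol m_{-i})\;\mathrm P(\boldsymbol D_{-i}=\boldsymbol d_{-i},\boldsymbol M_{-i}=\boldsymbol m_{-i}\mid T_i=t,S_i=s).
$$
The own controlled direct effect is
$$
OCDE=\frac1{j_n}\sum_{i\in\mathcal J_n}\big[Y_i^C(1)-Y_i^C(0)\big].
$$

**Assumption 2 (Independent errors).** $\xi_1,\dots,\xi_n$ are independent.

**Assumption 3 (Ignorability).** For all $i,\boldsymbol d,\boldsymbol m$, the variable $Y_i(\boldsymbol d,\boldsymbol m)$ is independent of $\boldsymbol D$, and is independent of $\boldsymbol M$ given $\boldsymbol D$.

Write
$$
I_i(d)=\mathbf 1\{D_i=d,\,T_i=t,\,M_i=m,\,S_i=s\},\qquad \pi_i(d)=\mathrm E I_i(d),\qquad \mu_i(d)=\mathrm E[Y_i\mid I_i(d)=1].
$$
The following identification result is Theorem 1 of WX. We reprove it to keep the paper self-contained.

**Theorem 1.** *Under Assumptions 1–3, $\mu_i(d)=Y_i^C(d)$ whenever $\pi_i(d)>0$.*

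## 3 Estimation

The AIPW score is
$$
\tau_i(d)=\mu_i(d)+\frac{I_i(d)}{\pi_i(d)}\big[Y_i-\mu_i(d)\big].
$$
Let $\widehat\tau_i(d)$ be the same expression with fitted values $\widehat\mu_i(d)$ and $\widehat\pi_i(d)$. The estimator and its normalizing variance are
$$
\widehat{OCDE}=\frac1{j_n}\sum_{i\in\mathcal J_n}\big[\widehat\tau_i(1)-\widehat\tau_i(0)\big],\qquad
\sigma_n^2=\operatorname{Var}\Big(\frac1{\sqrt{j_n}}\sum_{i\in\mathcal J_n}\big[\tau_i(1)-\tau_i(0)\big]\Big).
$$
WX obtain the fitted values from graph neural networks. As in their theory, the architecture plays no role below.

## 4 Asymptotic Theory

Assumptions 4–7 are Assumptions 5–8 of WX, except that we allow $p>3$.

*Exposure mappings.* The summaries that define the estimand must be local.

**Assumption 4.** For a fixed positive integer $K_0$, the summaries $T_i$ and $S_i$ involve only treatments and mediators in $\mathcal N(i,K_0)$.

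*Moments and overlap.* The next condition keeps the scores integrable and their sum nondegenerate.

**Assumption 5.**

(i) There are constants $p>3$ and $C_Y$ with $\|Y_i(\boldsymbol d,\boldsymbol m)\|_p\le C_Y$ for all $n,i,\boldsymbol d,\boldsymbol m$.

(ii) All $\pi_i(d)$ and $\widehat\pi_i(d)$ lie in a fixed interval $[\underline\pi,\overline\pi]\subset(0,1)$, and $j_n\ge\underline\pi n$.

(iii) $\liminf_n\sigma_n^2>0$.

*Approximate neighborhood interference.* Distant individuals may affect an outcome, but only slightly.

**Assumption 6.** There are functions $\gamma_n\ge0$ with $\sup_n\gamma_n(r)\to0$ as $r\to\infty$, and local models $Y_i^{(r)}$ depending only on the restriction of $(\boldsymbol D,\boldsymbol M,\boldsymbol X,\boldsymbol A,\boldsymbol\varepsilon)$ to $\mathcal N(i,r)$, such that for all $n,i,r$,
$$
\mathrm E\big[|Y_i-Y_i^{(r)}|\,\big|\,\boldsymbol D,\boldsymbol M\big]\le\gamma_n(r).
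$$

*Nuisance estimation.* Suppressing $d$, define the first-order errors
$$
\Psi_{\pi,i}=I_i(Y_i-\mu_i)\Big(\frac1{\widehat\pi_i}-\frac1{\pi_i}\Big),\qquad
\Psi_{\mu,i}=(\widehat\mu_i-\mu_i)\Big(1-\frac{I_i}{\pi_i}\Big).
$$

**Assumption 7.** For $d=0,1$, the averages over $\mathcal J_n$ of $(\widehat\pi_i-\pi_i)^2$, $(\widehat\mu_i-\mu_i)^2$, $\Psi_{\pi,i}$ and $\Psi_{\mu,i}$ are each $o_p(n^{-1/2})$.

*Network density.* Let $\psi_n(r)=1$ for $0\le r\le4K_0$, and $\psi_n(r)=\gamma_n(r/4)$ for $r>4K_0$. The density measure of KMS is
$$
c_n(r,v,k)=\inf_{\alpha>1}\Big(\frac1n\sum_i\max_{j\in\mathcal N^B(i,r)}|\mathcal N(i,v)\setminus\mathcal N(j,r-1)|^{k\alpha}\Big)^{1/\alpha}\Big(\frac1n\sum_i|\mathcal N^B(i,r)|^{\frac{\alpha}{\alpha-1}}\Big)^{1-1/\alpha},
$$
where a maximum over the empty set is zero.

**Assumption 8.** For some positive sequence $v_n$,
$$
\frac1{\sqrt n}\sum_{r=0}^\infty c_n(r,v_n,1)\,\psi_n(r)^{1-3/p}\to0
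\qquad\text{and}\qquad
n\,\psi_n(v_n)^{1-2/p}\to0. \tag{1}
$$

WX assume instead that $p>4$, that $\psi_n$ is uniformly bounded, and that for some $v_n\to\infty$,
$$
\frac1{n^{k/2}}\sum_{r=0}^\infty c_n(r,v_n,k)\,\psi_n(r)^{1-(2+k)/p}\to0\quad(k=1,2),
\qquad
n^{3/2}\psi_n(v_n)^{1-1/p}\to0. \tag{2}
$$
These conditions imply (1). The first limit in (1) is the case $k=1$. For the second, eventually $\psi_n(v_n)\le1$, and $1-2/p\ge\frac23(1-1/p)$ when $p\ge4$. Hence
$$
n\,\psi_n(v_n)^{1-2/p}\le\big(n^{3/2}\psi_n(v_n)^{1-1/p}\big)^{2/3}\to0 .
$$

*Asymptotic normality.* The next theorem therefore contains Theorem 3 of WX.

**Theorem 2.** *Under Assumptions 1–8,*
$$
\sigma_n^{-1}\sqrt{j_n}\,\big(\widehat{OCDE}-OCDE\big)\xrightarrow{d}N(0,1).
$$

*Variance estimator.* For completeness we also derive the companion result, Theorem 4 of WX. It plays no part in the proof of Theorem 2.

Let $b_n$ be a bandwidth determined by $\boldsymbol A$, such as the one WX use. Define the kernels
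$$
K^U_{ij}=\mathbf 1\{\ell(i,j)\le b_n\},\qquad
K^{PD}_{ij}=\frac{|\mathcal N(i,b_n/2)\cap\mathcal N(j,b_n/2)|}{|\mathcal N(i,b_n/2)|^{1/2}\,|\mathcal N(j,b_n/2)|^{1/2}}.
$$
With residuals $\widehat U_i=\widehat\tau_i(1)-\widehat\tau_i(0)-\widehat\mu_i(1)+\widehat\mu_i(0)$, set
$$
\widehat\sigma^2=\max_{K\in\{K^U,K^{PD}\}}\frac1{j_n}\sum_{i,j\in\mathcal J_n}K_{ij}\widehat U_i\widehat U_j .
$$

**Assumption 9.**

(i) $Y_i$ and $\widehat\mu_i(d)$ are uniformly bounded.

(ii) $p>4$, and for both kernels $K$,
$$
\frac1n\sum_{r=0}^\infty c_n(r,b_n,2)\,\psi_n(r)^{1-4/p}\to0,\qquad
\frac1n\sum_{i,j:\,\ell(i,j)<\infty}|K_{ij}-1|\,\psi_n(\ell(i,j))^{1-2/p}\to0 .
$$

(iii) $n^{-1}\sum_i|\mathcal N(i,b_n)|^2=O_p(\sqrt n)$.

**Theorem 3.** *Under Assumptions 1–9, $\widehat\sigma^2=\sigma_n^2+o_p(1)$.*

## 5 Conclusion

The asymptotic normality theorem of WX follows from the independence of the structural errors by a third-moment calculation. The condition in (2) with $k=2$ is not needed. The argument is specific to variables that are nearly local functions of independent errors, so it does not reprove the theorem of KMS for general $\psi$-dependent arrays. Like WX, we assume the first-stage conditions and do not verify them for a particular learner.

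## Appendix A: Proofs

### A.1 Proof of Theorem 1

The two parts of Assumption 3 together say that $Y_i(\boldsymbol d,\boldsymbol m)$ is independent of $(\boldsymbol D,\boldsymbol M)$. By consistency,
$$
\text{given }(\boldsymbol D,\boldsymbol M)=(\boldsymbol d,\boldsymbol m),\text{ the variable }Y_i\text{ has the law of }Y_i(\boldsymbol d,\boldsymbol m). \tag{3}
$$
Each pair $(D_j,M_j)$ is a function of $\xi_j$, so $(D_i,M_i)$ is independent of $(\boldsymbol D_{-i},\boldsymbol M_{-i})$. The law of the latter given $I_i(d)=1$ is therefore its law given $T_i=t,\,S_i=s$. Averaging the means in (3) over this law gives $\mu_i(d)=Y_i^C(d)$. ∎

### A.2 Local Approximation and Proof of Theorem 2

In the following lemma the networks are nonrandom, and the index $n$ on the random variables is suppressed.

**Lemma 1.** *Let $\xi_1,\dots,\xi_n$ be independent, and put $\mathcal F_i(r)=\sigma(\xi_j:j\in\mathcal N(i,r/4))$. Fix $p>3$ and $B<\infty$, and let $\psi_n\ge0$ satisfy $\psi_n(0)=1$ and (1). Suppose that $U_1,\dots,U_n$ satisfy:*

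*(a) $\mathrm EU_i=0$ and $\|U_i\|_p\le B$;*

*(b) for each $r\ge0$, some $\mathcal F_i(r)$-measurable variable is within $B\psi_n(r)$ of $U_i$ in $L^1$;*

*(c) $\liminf_n\lambda_n^2/n>0$, where $\lambda_n=\|\sum_iU_i\|_2$.*

*Then $\lambda_n^{-1}\sum_iU_i\xrightarrow{d}N(0,1)$.*

*Proof.* Write $v=v_n$ and $\psi=\psi_n$.

**Step 1: Localize.** Let $U_i^{[r]}=\mathrm E[U_i\mid\mathcal F_i(r)]$. This variable has mean zero and $L^p$ norm at most $B$. Conditional expectation is an $L^1$ contraction that fixes the approximant in (b), so $\|U_i-U_i^{[r]}\|_1\le2B\psi(r)$. It follows that
$$
\|U_i-U_i^{[r]}\|_q\le2B\,\psi(r)^{1/q-1/p},\qquad 1\le q<p. \tag{4}
$$
Indeed, this is trivial if $\psi(r)\ge1$. Otherwise, interpolation between $L^1$ and $L^p$ gives the bound with the larger exponent $(1/q-1/p)/(1-1/p)$.

Put $V_i=U_i^{[v]}$, $W=\sum_iV_i$ and $\kappa=\mathrm EW^2$. By (4) with $q=2$ and the second limit in (1),
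$$
\Big\|\sum_iU_i-W\Big\|_2\le2Bn\,\psi(v)^{1/2-1/p}=o(\sqrt n)=o(\lambda_n).
$$
Thus $\kappa/\lambda_n^2\to1$, and it suffices to prove that $W/\lambda_n\xrightarrow{d}N(0,1)$.

**Step 2: Differentiate the characteristic function.** Let
$$
G_i=\sum_{j\in\mathcal N(i,v/2)}V_j,\qquad H_i=\sum_{j\in\mathcal N(i,v)}V_j .
$$
The variable $V_i$ involves only errors inside $\mathcal N(i,v/4)$, and $W-G_i$ only errors outside it. The product $V_iG_i$ involves only errors inside $\mathcal N(i,3v/4)$, and $W-H_i$ only errors outside it. Each of these two pairs is therefore independent. In particular, $\sum_i\mathrm E[V_iG_i]=\kappa$.

Let $g(x)=e^{\iota ux}$, where $u$ is real and $\iota^2=-1$. The two independence relations give
$$
\begin{aligned}
\mathrm E[V_i\,g(W)]-\mathrm E[V_iG_i]\,\mathrm Eg'(W)
={}&\mathrm E\big[V_i\{g(W)-g(W-G_i)-G_i\,g'(W)\}\big]\\
&+\mathrm E\big[(V_iG_i-\mathrm E[V_iG_i])\{g'(W)-g'(W-H_i)\}\big],
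\end{aligned}
$$
because the terms containing $g(W-G_i)$ and $g'(W-H_i)$ have mean zero. Since $|g''|=u^2$, the right side has modulus at most
$$
u^2\Big(\tfrac12\mathrm E\big[|V_i|G_i^2\big]+\mathrm E|V_iG_iH_i|+\mathrm E|V_iG_i|\;\mathrm E|H_i|\Big)
\le2u^2\,\mathrm E\big[w_i(G_i^2+H_i^2)\big],
$$
where $w_i=B+|V_i|$. The last inequality uses $2|G_iH_i|\le G_i^2+H_i^2$, $\;2|G_i|\,\mathrm E|H_i|\le G_i^2+\mathrm EH_i^2$ and $\mathrm E|V_i|\le B$.

Sum over $i$. In terms of $\chi(u)=\mathrm Ee^{\iota uW}$, the result is
$$
|\chi'(u)+\kappa u\,\chi(u)|\le2u^2\rho,\qquad \rho=\sum_i\mathrm E\big[w_i(G_i^2+H_i^2)\big].
$$
Integrating the derivative of $e^{\kappa u^2/2}\chi(u)$ from $0$ to $u$ yields
$$
\big|\chi(u)-e^{-\kappa u^2/2}\big|\le|u|^3\rho. \tag{5}
$$

**Step 3: Count triples.** Expanding the squares gives
$$
\rho\le2\sum_i\ \sum_{j,k\in\mathcal N(i,v)}\big|\mathrm E[w_iV_jV_k]\big| .
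$$
For a triple in this sum, let $r=\min\{\ell(k,i),\ell(k,j)\}$, so that $r\le v$. We claim that
$$
\big|\mathrm E[w_iV_jV_k]\big|\le10B^3\,\psi(r)^{1-3/p}. \tag{6}
$$
For $r=0$ this is Hölder's inequality. For $r\ge1$, the ball $\mathcal N(k,r/4)$ meets neither $\mathcal N(i,r/4)$ nor $\mathcal N(j,r/4)$, so
$$
\mathrm E\big[(B+|U_i^{[r]}|)\,U_j^{[r]}\,U_k^{[r]}\big]=0 .
$$
Since $r\le v$, we have $V_a-U_a^{[r]}=\mathrm E[U_a-U_a^{[r]}\mid\mathcal F_a(v)]$ for every $a$, so this difference also obeys the bound (4). Now change the three factors to $w_i,V_j,V_k$, one at a time. At each change apply Hölder's inequality, with exponent $q=p/(p-2)<p$ on the difference and exponent $p$ on the other two factors. As $1/q-1/p=1-3/p$, this proves (6).

It remains to count the triples with a given $r$. Let $a$ be one of $i,j$ at distance $r$ from $k$, and let $a'$ be the other. Then $k\in\mathcal N^B(a,r)$ and $a'\in\mathcal N(a,v)\setminus\mathcal N(k,r-1)$. Hence the number of triples is at most
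$$
2\sum_a|\mathcal N^B(a,r)|\max_{k\in\mathcal N^B(a,r)}|\mathcal N(a,v)\setminus\mathcal N(k,r-1)|\le2n\,c_n(r,v,1),
$$
by Hölder's inequality for the sum over $a$. The first limit in (1) now gives
$$
\rho\le40B^3\,n\sum_{r=0}^\infty c_n(r,v,1)\,\psi(r)^{1-3/p}=o(n^{3/2})=o(\lambda_n^3).
$$
Taking $u=x/\lambda_n$ in (5) shows that $\mathrm Ee^{\iota xW/\lambda_n}\to e^{-x^2/2}$ for every real $x$. The lemma follows from Lévy's continuity theorem. ∎

**Proof of Theorem 2.** Put $U_i=0$ for $i\notin\mathcal J_n$, and otherwise
$$
U_i=\frac{I_i(1)}{\pi_i(1)}\big[Y_i-\mu_i(1)\big]-\frac{I_i(0)}{\pi_i(0)}\big[Y_i-\mu_i(0)\big].
$$
For each $d$, direct expansion gives
$$
\widehat\tau_i-\tau_i=\Psi_{\pi,i}+\Psi_{\mu,i}+\frac{I_i\,(\widehat\mu_i-\mu_i)(\widehat\pi_i-\pi_i)}{\widehat\pi_i\,\pi_i}.
$$
By Assumption 7, each of the three terms has average $o_p(n^{-1/2})$ over $\mathcal J_n$. For the third term this uses overlap and the Cauchy–Schwarz inequality. Together with Theorem 1, this gives
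$$
\sqrt{j_n}\,\big(\widehat{OCDE}-OCDE\big)=\frac1{\sqrt{j_n}}\sum_iU_i+o_p(1). \tag{7}
$$

We check the hypotheses of Lemma 1 under the conditional law, with $B=(4C_Y+1)/\underline\pi$.

(a) The definition of $\mu_i(d)$ gives $\mathrm EU_i=0$. By (3), $\|Y_i\|_p\le C_Y$, and by Theorem 1, $|\mu_i(d)|\le C_Y$. Hence $\|U_i\|_p\le B$.

(b) If $r\le4K_0$ or $i\notin\mathcal J_n$, use the approximant $0$. Otherwise replace $Y_i$ by $Y_i^{(r/4)}$ in $U_i$. The result is $\mathcal F_i(r)$-measurable, by Assumption 4 and because $(D_j,M_j)$ is a function of $\xi_j$. Since $I_i(0)+I_i(1)\le1$, Assumption 6 bounds the $L^1$ error by $\gamma_n(r/4)/\underline\pi\le B\psi_n(r)$.

(c) We have $\lambda_n^2=j_n\sigma_n^2\ge\underline\pi n\sigma_n^2$, and $\liminf_n\sigma_n^2>0$.

By Lemma 1, the conditional characteristic function of $(\sigma_n\sqrt{j_n})^{-1}\sum_iU_i$ tends to $e^{-x^2/2}$ almost surely. By bounded convergence, so does the unconditional one. Since $\sigma_n^{-1}=O_p(1)$, the theorem follows from (7) and Slutsky's theorem. ∎

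### A.3 Proof of Theorem 3

We follow the bias and variance calculation of KMS and WX, with (4) in place of their covariance inequalities. Below, $C$ denotes constants that do not depend on $n$.

Fix either kernel $K$. It is symmetric and satisfies $0\le K_{ij}\le\mathbf 1\{\ell(i,j)\le b_n\}$. Let $Q=j_n^{-1}\sum_{i,j\in\mathcal J_n}K_{ij}U_iU_j$, and define $\widehat Q$ likewise from the $\widehat U_i$. It suffices to show that $\widehat Q=\sigma_n^2+o_p(1)$.

**Step 1: Remove the fitted values.** The variables $U_i$ and $\widehat U_i$ are uniformly bounded, and
$$
|\widehat U_i-U_i|\le C\sum_d\big(|\widehat\mu_i(d)-\mu_i(d)|+|\widehat\pi_i(d)-\pi_i(d)|\big).
$$
By the Cauchy–Schwarz inequality and Assumptions 7 and 9(iii),
$$
|\widehat Q-Q|\le\frac C{j_n}\sum_{i\in\mathcal J_n}|\widehat U_i-U_i|\;|\mathcal N(i,b_n)|=o_p(n^{-1/4})\,O_p(n^{1/4})=o_p(1).
$$

**Step 2: Bound the bias and the variance.** We have
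$$
\begin{aligned}
|\mathrm E[U_iU_j]|&\le C\psi_n(r)^{1-2/p}&&\text{if }\ell(i,j)\ge r,\\
|\operatorname{Cov}(U_iU_j,U_kU_l)|&\le C\psi_n(r)^{1-4/p}&&\text{if }\ell(\{i,j\},\{k,l\})\ge r.
\end{aligned}
$$
For $r=0$ these follow from boundedness. For $r>0$, both left sides vanish when each $U_a$ is replaced by $U_a^{[r]}$. Restore the factors one at a time as in the proof of (6), using (4) with $q=p/(p-1)$ and $q=p/(p-3)$ respectively. Letting $r\to\infty$ shows that terms at infinite distance are zero.

The first bound and Assumption 9(ii) give $\mathrm EQ-\sigma_n^2\to0$.

For the variance, we count quadruples with $\ell(i,j)\le b_n$, $\ell(k,l)\le b_n$ and $\ell(\{i,j\},\{k,l\})=r$. At the cost of a factor $4$, assume $\ell(i,k)=r$. Put $x_{ik}=|\mathcal N(i,b_n)\setminus\mathcal N(k,r-1)|$. The count is then at most
$$
4\sum_{i,k:\,\ell(i,k)=r}x_{ik}x_{ki}\le4\sum_{i,k:\,\ell(i,k)=r}x_{ik}^2\le4n\,c_n(r,b_n,2).
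$$
Therefore $\operatorname{Var}Q\le Cn^{-1}\sum_rc_n(r,b_n,2)\,\psi_n(r)^{1-4/p}\to0$. Chebyshev's inequality and bounded convergence give $Q=\sigma_n^2+o_p(1)$. ∎
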